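# How Much Can Non-Gaussianity Tighten Instrumental Variable Bounds on Variance Decompositions When Shocks Are Only Unforecastable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plagborg-Møller and Wolf (2022) bound variance decompositions with a noisy external instrument, and their interval is sharp given second moments. We ask how much of it survives when the entire distribution of the data is used and the shocks and measurement error are martingale differences, with no bound on the number of shocks. For one macro variable and one residualized instrument that follow a finite-order VAR with i.i.d. innovations, we find the exact infimum over dynamics, for every innovation distribution. If the instrument is mean-independent of the macro innovation, the fraction that must survive is that innovation's population Shapiro–Wilk statistic. For conditionally Gaussian, conditionally uncorrelated innovations of GARCH or stochastic volatility type, it is the squared mean of the normalized volatility. Explicit examples approach both constants. The lower bounds extend to several macro variables and, if countably many shocks are allowed, to infinite-order dynamics.

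## 1 Introduction

External instrumental variables (IVs) have become a standard way to learn about macroeconomic shocks. An IV measures its shock with an unknown amount of noise, so it does not pin down the share of variance that the shock explains. Plagborg-Møller and Wolf (2022), henceforth PMW, confine this share to an interval without assuming invertibility. They also prove that autocovariances cannot shorten the interval.

Macroeconomic data, however, are not Gaussian. PMW set higher moments aside because stochastic volatility makes i.i.d. shocks implausible. This objection does not apply to the weaker assumption that shocks are *unforecastable*, which is standard in rational expectations models and permits any form of conditional heteroskedasticity. That assumption also has identifying power. The models spanning the PMW interval are dynamic rotations of one another, and dynamic rotations of non-Gaussian noise are typically forecastable (Rosenblatt, 2000; Chen et al., 2017). One might therefore hope that the full distribution of the data eliminates most of the interval.

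In this paper we determine how much it can eliminate. We add to the single-IV model the requirement that shocks and measurement error are martingale differences, and we leave the number of shocks unrestricted. There are three main results.

First, if the reduced-form VAR innovations are i.i.d. with distribution $F$, at least a fraction $\rho(F)^2>0$ of the interval survives. With one macro variable and an IV that is mean-independent of its innovation, $\rho(F)^2$ is the population Shapiro–Wilk statistic: the squared correlation between the innovation and its normal score. A similar bound holds for conditionally Gaussian innovations with time-varying volatility. The models we construct have finitely many shocks when the reduced form contains finitely many lags of the residualized IV. Otherwise they may have countably many.

Second, with one macro variable these constants are best possible, for every $F$ and for every marginal distribution of a positive volatility. Thus the second-moment bounds can fail to be sharp by an arbitrarily large factor, but in these settings only when the innovations are far from Gaussian. With log-normal volatility and a kurtosis of 6, no valid method can remove more than 16% of the interval.

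Third, the dynamics impose a separate limit. With i.i.d. innovations, a mean-independent IV, and $q$ lags of it, the interval shrinks by a factor of at most $q+1$. A factor of order $q/\log q$ can occur.

**Literature.** The closest result is Proposition 1 of PMW, which settles the Gaussian case. Under independence assumptions, non-Gaussianity identifies measurement error models (Reiersøl, 1950) and non-invertible VARMA models (Gouriéroux et al., 2020; Velasco, 2023). Montiel Olea et al. (2022) question such assumptions in macroeconomics. Chen et al. (2017) and Hamidi Sahneh (2016) test invertibility through the forecastability of Wold innovations. We know of no earlier bound on the length of the identified set for non-Gaussian data under unforecastability alone.

Several of our tools are borrowed. We apply PMW's spectral factorization to a latent Gaussian process, and then pass that process through a nonlinear map, much as in Nesterov's (1998) $2/\pi$ bound for semidefinite relaxation. Chahrour and Jurado (2018) rewrite noisy signals as news shocks in Gaussian models. Our limit argument uses the product device of McLeish (1974).

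**Outline.** Section 2 sets up the problem, Section 3 states the results, and Section 4 gives examples. Section 5 concludes. The propositions are proved in Appendix A.

## 2 Econometric framework

### 2.1 Model

We observe an $n$-vector $y_t$ and a scalar IV $z_t$. The IV has been residualized on lagged observables, as in PMW, and scaled to unit variance. All series have mean zero.

**Assumption 1.** *For some $\delta\ge0$ and $\alpha=(1+\delta)^{-1/2}$,*
$$y_t=\sum_{h\ge0}\Theta_h\varepsilon_{t-h},\qquad z_t=\alpha\big(\varepsilon_{1,t}+\sqrt\delta\,v_t\big).\tag{1}$$
*The process $(\varepsilon_t,v_t)$ is strictly stationary, and its entries are uncorrelated with unit variance. There are at most countably many shocks, and the entries of $\{\Theta_h\}$ are square summable.*

**Assumption 2.** *$E(\varepsilon_t\mid\mathcal G_{t-1})=0$ and $E(v_t\mid\mathcal G_{t-1})=0$, where $\mathcal G_t$ is generated by $\{\varepsilon_s,v_s\}_{s\le t}$.*

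A *model* is a specification satisfying both assumptions, and $\delta$ is its *noise ratio*. A model is *finite* if, as in PMW, it has finitely many shocks and absolutely summable coefficients. The shocks and the measurement error need not be mutually independent.

We describe the data by their reduced-form VAR, with the IV ordered first.

**Assumption 3.** *The data are strictly stationary and satisfy*
$$A(L)y_t=b(L)z_t+e_t,\tag{2}$$
*where $(e_t,z_t)$ is white noise with identity covariance matrix. The filters $A(L)$ and $b(L)=\sum_{h\ge0}b_hL^h\neq0$ are one-sided and absolutely summable, and $\det A(x)\ne0$ for $|x|\le1$.*

This assumption is maintained throughout. It does not require any structural shock to be invertible. With $|\cdot|$ the Euclidean norm, write $\|b\|_\infty=\max_\omega|b(e^{i\omega})|$ and $\|b\|_1=\sum_h|b_h|$.

### 2.2 Parameters of interest

Let $\mathit{MSE}_{i,\ell}$ be the error variance of the best linear forecast of $y_{i,t+\ell}$ from $\{y_s\}_{s\le t}$. The forecast variance ratio of the first shock is
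$$\mathit{FVR}_{i,\ell}=\frac{\sum_{h=0}^{\ell-1}\Theta_{i,1,h}^2}{\mathit{MSE}_{i,\ell}}=(1+\delta)\,\underline{\mathit{FVR}}_{i,\ell},\qquad \underline{\mathit{FVR}}_{i,\ell}=\frac{\sum_{h=0}^{\ell-1}\operatorname{Cov}(y_{i,t+h},z_t)^2}{\mathit{MSE}_{i,\ell}}.$$
PMW's unconditional variance decompositions and degrees of invertibility and recoverability are also identified multiples of $1+\delta$. Our results apply equally to them.

### 2.3 Identification problem

In this notation, PMW's sharp lower bound on $\alpha^2$ is $\|b\|_\infty^2/(1+\|b\|_\infty^2)$. Their interval is therefore
$$0\le\delta\le\|b\|_\infty^{-2}.\tag{3}$$
Let $\Delta$ be the set of noise ratios of models that reproduce the entire distribution of $\{y_t,z_t\}$, and let $\Delta_{\rm fin}\subset\Delta$ be the same set for finite models. When non-empty, each is a subinterval of (3) containing zero (Lemma 1). So the lower bound on the FVR can never be improved. The fraction of the PMW interval that survives is
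$$w=\|b\|_\infty^2\sup\Delta,\qquad\text{or}\qquad w_{\rm fin}=\|b\|_\infty^2\sup\Delta_{\rm fin}.$$

To see what restricts $\delta$, define $\eta_t=\alpha(\sqrt\delta\,\varepsilon_{1,t}-v_t)$. Up to scale, this is the part of the shock that the IV misses. It satisfies
$$\begin{gathered}E(z_t\mid\mathcal G_{t-1})=E(\eta_t\mid\mathcal G_{t-1})=0,\qquad E\eta_t^2=1,\qquad E(z_t\eta_t)=0,\\ E(e_{t+h}\eta_t)=\sqrt\delta\,b_h\quad(h\ge0).\end{gathered}\tag{4}$$
Thus $\eta_t$ is a signal about current and future VAR residuals. The question is how informative such a signal can be while remaining unforecastable itself.

## 3 Identification results

### 3.1 A limit on tightening

We measure closeness to Gaussianity through causal representations of the kind used by Wu (2005).

**Definition.** A *Gaussian driver* of the data is an i.i.d. sequence $\zeta_t=(g_t,\xi_t)$, with $g_t\sim\mathcal N(0,I_n)$ independent of $\xi_t$, such that a copy of the innovation process satisfies
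$$(e_t,z_t)=H(\zeta_t,\zeta_{t-1},\dots),\qquad E(z_t\mid g_t,\zeta_{t-1},\zeta_{t-2},\dots)=0$$
for some measurable $H$. Its *strength* is
$$\rho=\inf_{x\in\mathbb C,\ |x|<1}s_{\min}(R(x)),\qquad R(x)=\sum_{h\ge0}E(e_{t+h}g_t')\,x^h,$$
where $s_{\min}$ is the smallest singular value.

**Proposition 1.** *Suppose the data have a Gaussian driver of strength $\rho>0$. Then $\Delta$ contains every $\delta\in[0,\rho^2\|b\|_\infty^{-2})$, so $w\ge\rho^2$. If in addition $b(L)$ has degree at most $q$ and $E(e_t\mid\zeta_{t-1},\zeta_{t-2},\dots)=0$, then $n(q+1)+1$ shocks suffice, and $w_{\rm fin}\ge\rho^2$.*

The construction gives agents a Gaussian signal about future values of $g_t$. For Gaussian variables, lack of correlation implies independence, so the signal can be made unforecastable. The price is that its covariance with $e_t$ is attenuated by $R$.

**I.i.d. innovations.** For a distribution $F$ on $\mathbb R^n\times\mathbb R$ with mean zero and identity covariance, define
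$$\rho(F)=\sup\big\{s_{\min}(E(ug')):\ (u,z)\sim F,\ g\sim\mathcal N(0,I_n),\ E(z\mid g)=0\big\},\tag{5}$$
where the supremum is over joint distributions. For $n=1$, this is the value of the vector quantile regression program of Carlier et al. (2016, eq. 3.1) with a normal reference distribution.

Suppose $n=1$ and $E(z\mid u)=0$. Then the covariance-maximizing choice $u=F_u^{-1}(\Phi(g))$ is admissible, with $z$ drawn from its distribution given $u$. Hence
$$\rho(F)^2=\mathit{SW}(F_u)\equiv\Big(\int_0^1F_u^{-1}(r)\,\Phi^{-1}(r)\,dr\Big)^2.$$
This is the population counterpart of the Shapiro and Wilk (1965) statistic (see del Barrio et al., 1999).

**Time-varying volatility.** Call the innovations *conditionally Gaussian* if $e_t=S_tg_t$ and $z_t=\tau_t\nu_t$, with the following structure. The vector $(g_t,\nu_t,\chi_t)$ is i.i.d. with three independent components, $g_t\sim\mathcal N(0,I_n)$, and $E\nu_t=0$. The symmetric positive semidefinite matrix $S_t$ and the scalar $\tau_t$ are fixed functions of $\chi_t$ and of the lags of $(g_t,\nu_t,\chi_t)$. This covers GARCH and stochastic volatility models with conditionally uncorrelated $e_t$ and $z_t$.

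**Corollary 1.** *(i) If $(e_t,z_t)$ is i.i.d. with distribution $F$, then $w\ge\rho(F)^2>0$. (ii) If the innovations are conditionally Gaussian, then $w\ge s_{\min}(ES_t)^2>0$. In both cases the bound also holds for $w_{\rm fin}$ when $b(L)$ is a polynomial.*

**Confidence intervals.** A confidence interval with 90% coverage in every model must cover each point of the identified set with probability at least 0.9. At every sample size, its expected length is therefore at least $0.9\,w$ times the length of the sharp PMW interval.

### 3.2 Sharpness

We now show that the constants in Corollary 1 cannot be raised when $n=1$. The example uses a long filter with nearly constant gain. Let $J_h$ denote the Bessel functions, so that $e^{iN\sin\omega}=\sum_{h\in\mathbb Z}J_h(N)e^{ih\omega}$. For an integer $N\ge1$, put
$$a(L)=\sum_{h=1}^{4N+1}a_hL^h,\qquad a_h=J_{h-2N-1}(N).\tag{6}$$

**Proposition 2.** *Let $n=1$ and $\gamma>0$. Let $(u_t,z_t)$ be i.i.d. with any distribution $F$ that has mean zero and identity covariance. For each $N$, let $\sigma_t>0$ be a time-invariant function of $(z_{t-1},\dots,z_{t-p})$, where $p=o(N^{1/3})$. Assume that the distribution of $\sigma_t$ does not depend on $N$, that $E\sigma_t^2=1$, and that $E|\sigma_t-\sigma_{t-1}|\to0$. Then, for the data*
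$$y_t=\gamma\,a(L)z_t+\sigma_tu_t,$$
*both $w$ and $w_{\rm fin}$ converge to $(E\sigma_t)^2\rho(F)^2$ as $N\to\infty$.*

Taking $\sigma_t\equiv1$ shows that, for $n=1$ and i.i.d. innovations with any distribution $F$,
$$\inf_{b\text{ polynomial}}w=\inf_{b\text{ polynomial}}w_{\rm fin}=\rho(F)^2.$$

For Corollary 1(ii), let $F$ be standard normal and $\sigma_t=f(p^{-1/2}\sum_{j=1}^pz_{t-j})$, with $p\to\infty$ slowly. The choice of $f$ yields any positive volatility distribution with unit second moment. Consecutive arguments of $f$ are standard normal with correlation $1-1/p$, so approximating $f$ in mean by Lipschitz functions gives $E|\sigma_t-\sigma_{t-1}|\to0$. The limit is then $(E\sigma_t)^2$.

The reason for the result is a central limit effect. By (4), a high noise ratio requires $e_t$ to be highly correlated with $a(L)\eta_t$. This long sum of martingale differences behaves like a normal variable, whose correlation with $e_t$ is limited. The main work in the proof is to show that neither heavy tails nor carefully timed volatility in the signal can evade the limit.

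**Several macro variables.** Suppose the innovations are i.i.d. and $e_{1,t},\dots,e_{n,t},z_t$ are mutually independent. Then the exact constant is the smallest Shapiro–Wilk statistic among the $e_{i,t}$. The lower bound follows by coupling each component separately in (5). For the upper bound, apply the filter (6) in the equation of the minimizing component, and note that a model for $y_t$ is also a model for that component.

### 3.3 Lag length

The filter (6) is long and oscillates. The next result shows that, with i.i.d. innovations and a mean-independent IV, large gains require both features.

**Proposition 3.** *(i) Let $(e_t,z_t)$ be i.i.d. with $E(z_t\mid e_t)=0$. Then $w\ge\|b\|_\infty^2/\|b\|_1^2$. If $b(L)$ has degree at most $q$, this bound also holds for $w_{\rm fin}$ and is at least $1/(q+1)$.*

*(ii) If $q+1\ge4$ is a power of two, there are such data, with $n=1$ and $b(L)$ of degree $q$, for which $w\le44\log(q+1)/(q+1)$.*

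In particular, if $n=1$ and the $b_h$ in part (i) share a sign, then $w=1$. The PMW interval is then sharp however non-Gaussian the innovations are.

## 4 Analytical illustrations

### 4.1 The size of the constant

The table gives the infimum of $w$ over dynamics, for $n=1$ and an IV that is mean-independent of $e_t$. In the second row, the infimum is also over volatility processes with the given marginal distribution.

| Innovation $e_t$ | Infimum of $w$ |
|---|---|
| i.i.d. uniform | $3/\pi\approx0.95$ |
| Conditionally Gaussian, log-normal volatility, kurtosis 6 | $2^{-1/4}\approx0.84$ |
| i.i.d. $\pm1$ | $2/\pi\approx0.64$ |
| i.i.d. standardized $\exp(\mathcal N(0,1))$ | $1/(\exp(1)-1)\approx0.58$ |
| i.i.d. $\pm\epsilon^{-1/2}$ with probability $\epsilon/2$ each, otherwise 0 | $\sim2\epsilon\log(1/\epsilon)$ as $\epsilon\to0$ |

The last row allows an extreme improvement. In Proposition 2, take $\sigma_t\equiv1$ and a horizon $\ell>4N+1$. As $N\to\infty$, the PMW interval and the true identified set for the FVR tend respectively to
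$$\Big[\frac{\gamma^2}{1+\gamma^2},\,1\Big]\qquad\text{and}\qquad\Big[\frac{\gamma^2}{1+\gamma^2},\,\frac{\gamma^2+\rho(F)^2}{1+\gamma^2}\Big].$$
For small $\gamma$ and $\epsilon$, second moments say almost nothing, while the full distribution shows that the shock is almost irrelevant.

### 4.2 Non-invertibility and stochastic volatility

Proposition 1 does not require unforecastable VAR residuals. Consider any model, invertible or not, whose data satisfy Assumption 3. Suppose $(\varepsilon_t,v_t)$ equals $\Sigma_t^{1/2}$ times an i.i.d. standard normal vector, where $\Sigma_t$ is a causal function of an independent i.i.d. sequence and $\Sigma_t\ge\kappa I$ for some $\kappa>0$.

In distribution, the disturbances are then the sum of $\sqrt\kappa$ times Gaussian white noise and an independent process with conditional variance $\Sigma_t-\kappa I$. The one-sided filter that maps $(\varepsilon_t,v_t)$ to $(e_t,z_t)$ preserves white noise, so it maps the first part to $\sqrt\kappa\,(g_t,g_t^z)$ with $(g_t,g_t^z)$ i.i.d. standard normal. Collect $g_t^z$ and the innovations of the second part in $\xi_t$. This is a Gaussian driver with $R(x)=\sqrt\kappa I$, so $w\ge\kappa$.

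### 4.3 Point identification with discrete shocks

Some condition on the driver's dynamics is needed. Let
$$y_t=z_t+u_t-\theta u_{t-1},$$
where $\theta>1$ is irrational, $z_t$ and $u_t$ are independent standardized i.i.d. sequences, and $u_t$ takes values in a lattice $c\mathbb Z$. Here $A(L)=b(L)=(\theta-L)^{-1}$, so (3) is the interval $[0,(\theta-1)^2]$.

Because $\theta$ is irrational, $y_t-z_t$ reveals $u_t$. Hence in any model $r_h=E(u_{t+h}\eta_t)$ satisfies $r_{-1}=0$. By (4), $r_h-\theta r_{h-1}=\sqrt\delta\,1\{h=0\}$ for $h\ge0$, so $r_h=\theta^h\sqrt\delta$. Since $|r_h|\le1$, we get $\Delta=\{0\}$.

The lattice distribution may be arbitrarily close to normal. There is no conflict with Proposition 1: the normal scores of $u_t$ give $R(x)\propto(1-\theta x)/(\theta-x)$, which vanishes inside the unit disk.

## 5 Conclusion

Unforecastability of shocks can tighten IV bounds on variance decompositions. For i.i.d. or conditionally Gaussian VAR innovations, however, the gain is limited by a correlation with a normal variable, and with one macro variable this limit is exact. Larger gains in these settings require further assumptions, such as independent shocks or a bound on their number.

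Three questions remain open here: the exact constant for several dependent innovations, the logarithmic gap in Proposition 3, and whether Corollary 1 holds with finitely many shocks for every infinite-order $b(L)$.

## A Appendix

For random variables, $\|\cdot\|_2$ and $\|\cdot\|_4$ denote the $L^2$ and $L^4$ norms. We write $E_t=E(\cdot\mid\mathcal G_t)$.

### A.1 Auxiliary lemmas

**Lemma 1.** *(i) Every model for the data satisfies (3) and (4). If $\Delta$ or $\Delta_{\rm fin}$ contains $\delta$, it contains $[0,\delta]$.*

*(ii) Let $\mathcal G_t$ be generated by a strictly stationary process. Let $(e_t,z_t,\eta_t)$ be a time-invariant function of its current and past values, with $\{e_t,z_t\}$ distributed as in the data. If (4) holds and $E_te_{t+h}\to0$ in $L^2$ as $h\to\infty$, then $\delta\in\Delta$. If also $E_te_{t+q+1}=0$, then $\delta\in\Delta_{\rm fin}$, with at most $n(q+1)+1$ shocks.*

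*Proof.* (i) The pair $(z_t,\eta_t)$ is an orthogonal transformation of $(\varepsilon_{1,t},v_t)$, and $\varepsilon_{1,t}=\alpha(z_t+\sqrt\delta\eta_t)$. With $\tilde\varepsilon_t$ denoting the other shocks, (1) gives
$$A(L)y_t=\tilde b(L)(z_t+\sqrt\delta\eta_t)+D(L)\tilde\varepsilon_t$$
for one-sided filters $\tilde b$ and $D$. Taking covariances with lags of $z_t$ and comparing with (2) shows that $\tilde b=b$. Hence
$$e_t=\sqrt\delta\,b(L)\eta_t+D(L)\tilde\varepsilon_t.\tag{7}$$
This gives (4). Comparing spectral densities gives $\delta bb^*\le I$, which is (3).

Conversely, any stationary martingale difference sequence $(z_t,\eta_t,\tilde\varepsilon_t)$ with identity covariance that satisfies (7) defines a model with noise ratio $\delta$. To obtain it, undo the orthogonal transformation and apply $A(L)^{-1}$, which is absolutely summable by Wiener's lemma. The model is finite if $D(L)$ has finitely many columns and is absolutely summable.

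For $0\le\delta'<\delta$, take independent Gaussian white noise $\nu_t$ and rotate $(\eta_t,\nu_t)$ into $(\eta_t',\eta_t'')$ so that $\sqrt\delta\eta_t=\sqrt{\delta'}\eta_t'+\sqrt{\delta-\delta'}\eta_t''$. Appending $\eta_t''$ to $\tilde\varepsilon_t$ gives (7) for $\delta'$.

(ii) Define the forecast revisions $\pi_{t,h}=E_te_{t+h}-E_{t-1}e_{t+h}$. They telescope to $e_t=\sum_{h\ge0}\pi_{t-h,h}$ in $L^2$. Because $z_t$ and $\eta_t$ are martingale differences,
$$E(\pi_{t,h}z_t)=E(e_{t+h}z_t)=0,\qquad E(\pi_{t,h}\eta_t)=\sqrt\delta\,b_h.$$
So the entries of $\pi_{t,h}-\sqrt\delta\,b_h\eta_t$, $h\ge0$, are martingale differences orthogonal to $z_t$ and $\eta_t$. Orthonormalize them to obtain $\tilde\varepsilon_t$. By stationarity, the coefficients do not depend on $t$. Then $\pi_{t,h}=\sqrt\delta\,b_h\eta_t+D_h\tilde\varepsilon_t$, and summing gives (7).

If $E_te_{t+q+1}=0$, all terms with $h>q$ vanish, so $\tilde\varepsilon_t$ has at most $n(q+1)$ entries. ∎

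**Lemma 2.** *For the filter (6), put $K_k(\nu)=\sum_ha_ha_{h+k}e^{ih\nu}$, with $a_h=0$ outside the stated range. As $N\to\infty$:*

*(a) $|a(e^{i\omega})|\to1$ uniformly, $\sum_ha_h^2\to1$, and $\max_h|a_h|\to0$;*

*(b) $\sup_\nu|K_k(\nu)|\le k^{-1/3}+o(1)$ for each $k\ge1$;*

*(c) $\sup_\nu|1-e^{i\nu}|\,|K_0(\nu)|=O(N^{-1/3})$.*

*Proof.* Landau (2000) shows that $|J_k(x)|\le\min\{|k|^{-1/3},|x|^{-1/3}\}$ for integer $k$ and real $x$. We also use the classical bound $|J_{\pm h}(N)|\le(N/2)^h/h!$, which is at most $0.7^h$ for $h>2N$. So the omitted tail $T_N=\sum_{|h|>2N}|J_h(N)|$ is exponentially small. Together with $|J_h(N)|\le N^{-1/3}$, this proves (a).

By Parseval's identity,
$$\sum_{h\in\mathbb Z}J_h(N)J_{h+k}(N)e^{ih\nu}=\frac1{2\pi}\int_0^{2\pi}e^{iN(\sin(\omega+\nu)-\sin\omega)}e^{ik\omega}\,d\omega.$$
Since $\sin(\omega+\nu)-\sin\omega=2\sin(\nu/2)\cos(\omega+\nu/2)$, the modulus of this expression is $|J_k(Nx)|$, where $x=|1-e^{i\nu}|\le2$. Truncation changes the sum by at most $2T_N$. Now (b) follows from $|J_k(Nx)|\le k^{-1/3}$, and (c) from $x|J_0(Nx)|\le x^{2/3}N^{-1/3}$. ∎

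**Lemma 3.** *For each $N$, take any model for the data in Proposition 2. Let $d_t$ be a time-invariant function of its current and past disturbances, with $E_{t-1}d_t=0$ and $|d_t|\le M$, where $M$ does not depend on $N$. Put $G_t=a(L)d_t$ and $\bar\rho=E(\sigma_t)\rho(F)$. Then*
$$E(e_tG_t)\le\bar\rho\,\|d_t\|_2+o(1).$$

*Proof.* The variables $\sigma_t$ and $u_t=e_t/\sigma_t$ are functions of the data, so they are defined in every model. Constants $c$ below do not depend on $N$ or $m$.

*Step 1: Quadratic variations.* Define the uniformly bounded variables
$$C_{j,k}=\sum_sa_{j-s}a_{k-s}d_s^2,\qquad V_t=C_{t,t}.$$
The sequence $k\mapsto E(d_t^2d_{t-k}^2)$ has a spectral measure of total mass at most $M^4$. Hence $\|\sum_hf_hd_{t-h}^2\|_2\le M^2\sup_\nu|\sum_hf_he^{ih\nu}|$ for every finite filter $f$. By Lemma 2,
$$\|V_t-V_{t-1}\|_2=O(N^{-1/3}),\qquad\|C_{j,k}\|_2\le M^2|j-k|^{-1/3}+o(1)\quad(j\ne k).\tag{8}$$

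*Step 2: Gaussian time averages.* Let $f_s$ be finitely supported real weights with $\sum f_s^2$ bounded and $\max|f_s|\to0$. The martingale difference property gives $E\prod_s(1+if_sd_s)=1$. Moreover, $\log(1+ix)=ix+x^2/2+O(|x|^3)$, and $\sum|f_sd_s|^3\to0$ uniformly. Therefore
$$E\exp\Big(i\sum_sf_sd_s+\tfrac12\sum_sf_s^2d_s^2\Big)\to1.$$
Fix $\lambda\in\mathbb R$ and put $Z_t=\exp(i\lambda G_t+\lambda^2V_t/2)$, which is uniformly bounded. The weights $\lambda a_{j-s}$ and $\lambda(a_{j-s}-a_{k-s})$ give
$$EZ_j\to1,\qquad E\big(Z_j\bar Z_k\exp(-\lambda^2C_{j,k})\big)\to1.$$
By (8), $\limsup_N|E(Z_j\bar Z_k)-1|\le c|j-k|^{-1/3}$ for $j\ne k$. Summing over $j,k\le m$,
$$\limsup_{N\to\infty}\Big\|\frac1m\sum_{t=1}^m(Z_t-1)\Big\|_2^2\le c\,m^{-1/3}.\tag{9}$$

*Step 3: Separating fast and slow variables.* Let $(U_t,Y_t)$ be stationary, with $U_t$ uniformly bounded, and let $\phi$ be bounded and Lipschitz. Average $E(U_t\phi(Y_t))$ over $t=1,\dots,m$ and replace $Y_t$ by $Y_0$. This gives
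$$|E(U_0\phi(Y_0))|\le c\,\Big\|\frac1m\sum_{t=1}^mU_t\Big\|_2+c\,m\,E|Y_1-Y_0|.$$
For bounded continuous $\psi$, the left side therefore tends to zero in three cases:

1. $U_t=Z_t-1$ and $Y_t=(V_t,\sigma_t)$. Use (8) and (9), letting $N\to\infty$ and then $m\to\infty$.
2. $U_t=\psi(u_t,z_t)-E\psi(u_t,z_t)$ and $Y_t=(V_t,\sigma_t)$. Here $U_t$ is i.i.d., and we take limits in the same order.
3. $U_t=\psi(\sigma_t)-E\psi(\sigma_t)$ and $Y_t=V_t$. Here $U_t$ is $p$-dependent, so the bound is $O(\sqrt{(p+1)/m}+mN^{-1/3})$. Choose $m$ with $(p+1)/m\to0$ and $m=o(N^{1/3})$.

*Step 4: The limit.* By tightness, it suffices to consider a subsequence along which $(u_0,z_0,\sigma_0,G_0,V_0)$ converges in distribution, say to $(u,z,\sigma,G,V)$. The three cases show, respectively, that:

1. $G\sim\mathcal N(0,V)$ given $(V,\sigma)$;
2. $(u,z)\sim F$ is independent of $(V,\sigma)$;
3. $V$ is independent of $\sigma$.

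Since $a_0=0$, the vector $(G_0,V_0,\sigma_0)$ is $\mathcal G_{-1}$-measurable. So $z_0$ is uncorrelated with every bounded continuous function of it. As the distribution of $z_0$ is fixed, this passes to the limit, and $E(z\mid G,V,\sigma)=0$.

Consequently, given $(V,\sigma)$ with $V>0$, the triple $(u,z,G/\sqrt V)$ is admissible in (5). Thus $E(uG\mid V,\sigma)\le\rho(F)\sqrt V$, which also holds when $V=0$. It follows that
$$E(\sigma uG)\le\rho(F)\,E\sigma\,E\sqrt V\le\bar\rho\sqrt{EV}.$$
The products $e_0G_0$ are uniformly integrable, because $e_0$ has a fixed square-integrable distribution and $\|G_0\|_2$ is bounded. So $E(e_0G_0)\to E(\sigma uG)$. Finally, $EV_0=\|d_0\|_2^2\sum a_h^2$, so $\|d_0\|_2^2\to EV$. ∎

### A.2 Proof of Proposition 1

Let $0\le\delta<\rho^2\|b\|_\infty^{-2}$ and define
$$\beta(x)=\sqrt\delta\,R(x)^{-1}b(x)=\sum_{h\ge0}\beta_hx^h.$$
This function is analytic in the unit disk, has real coefficients, and satisfies $\sup|\beta(x)|\le\sqrt\delta\|b\|_\infty/\rho<1$. Hence $I-\beta\beta^*$ is bounded and uniformly positive definite almost everywhere on the unit circle. Every such spectral density factors as $BB^*$ with $B(L)$ real, one-sided, and square summable (Hannan, 1970, ch. III).

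Draw $(\eta_t,\tilde g_t)$ i.i.d. $\mathcal N(0,I_{n+1})$, independently of $\{\xi_t\}$, and set
$$g_t=\beta(L)\eta_t+B(L)\tilde g_t.$$
This Gaussian process has the spectrum of standard white noise, so it is i.i.d. $\mathcal N(0,I_n)$. With $\zeta_t=(g_t,\xi_t)$, the process $(e_t,z_t)=H(\zeta_t,\zeta_{t-1},\dots)$ has the same distribution as in the data. Let $\mathcal G_t$ be generated by $\{\eta_s,\tilde g_s,\xi_s\}_{s\le t}$. We check the conditions of Lemma 1(ii).

Clearly $E_{t-1}\eta_t=0$. The information $(\mathcal G_{t-1},\eta_t,\tilde g_t)$ determines $(g_t,\zeta_{t-1},\dots)$ and is independent of $\xi_t$. So $z_t$ has mean zero given this information, by the definition of a driver. Thus $E_{t-1}z_t=0$ and $E(z_t\eta_t)=0$.

By joint normality, $E(\eta_t\mid\{\zeta_s\}_{s\in\mathbb Z})=\sum_{k\ge0}g_{t+k}'\beta_k$. Since $e_{t+h}$ is a function of $\{\zeta_s\}_{s\le t+h}$ and $R\beta=\sqrt\delta\,b$,
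$$E(e_{t+h}\eta_t)=\sum_{k=0}^hE(e_{t+h}g_{t+k}')\beta_k=\sqrt\delta\,b_h.$$
The filtration is generated by an i.i.d. sequence. Reverse martingale convergence and Kolmogorov's zero-one law therefore give $E_{t-h}e_t\to0$ in $L^2$. Hence $\delta\in\Delta$.

Under the additional conditions, $R(x)$ is constant and $\beta$ has degree at most $q$. The autocovariances associated with $I-\beta\beta^*$ then vanish beyond lag $q$, so the Wold factor $B$ also has degree at most $q$. Thus $g_t$ is uncorrelated with $\{\eta_s,\tilde g_s\}_{s\le t-q-1}$ and with $\{g_s\}_{s<t}$. By joint normality, $\zeta_t$ is independent of $\mathcal G_{t-q-1}$ and $\{\zeta_s\}_{s<t}$ together. The mean of $e_t$ given both is then $E(e_t\mid\zeta_{t-1},\dots)=0$. So $E_{t-q-1}e_t=0$, and Lemma 1(ii) gives a finite model. ∎

### A.3 Proof of Corollary 1

(i) Any joint distribution admissible in (5) can be written as $(u,z)=H(g,\xi)$, with $\xi$ uniform and independent of $g$. I.i.d. copies form a Gaussian driver with $R(x)=E(ug')$. Apply Proposition 1 and take the supremum.

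To see that $\rho(F)>0$, note that $1$, $z$, and the entries of $u$ are linearly independent. So there is a bounded $\mathbb R^n$-valued function $\phi(u,z)$ with $E\phi=0$, $E(z\phi)=0$, and $E(u\phi')=I$. For small $\epsilon>0$, the density $1+\epsilon\,\phi(u,z)'\operatorname{sign}(g)$ with respect to $F\otimes\mathcal N(0,I_n)$ is admissible, and it gives $E(ug')=\epsilon\sqrt{2/\pi}\,I$.

(ii) Take $\xi_t=(\nu_t,\chi_t)$. Then $R(x)=ES_t$, which is positive definite because $ES_t^2=I$.

In both cases $E(e_t\mid\zeta_{t-1},\dots)=0$, which gives the claim about $w_{\rm fin}$. ∎

### A.4 Proof of Proposition 2

**Lower bound.** Represent $(u_t,z_t)$ as in Section A.3(i). Since $\sigma_t$ depends only on lags, this yields a driver for $e_t=\sigma_tu_t$ with $R(x)=E(\sigma_t)E(ug)$ and $E(e_t\mid\zeta_{t-1},\dots)=0$. By Proposition 1, $w\ge w_{\rm fin}\ge\bar\rho^2$ for every $N$.

**Upper bound.** Take any sequence of models, with noise ratios $\delta_N$. The tails of $\eta_t$ are uncontrolled, so we replace it by a forecast revision. Put
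$$X_t=\sum_ha_he_{t+h},\qquad d_t=E_tX_t-E_{t-1}X_t.$$
Then $\|d_t\|_2\le\|X_t\|_2\to1$. By (4) with $b=\gamma a$,
$$\gamma\sqrt{\delta_N}\sum_ha_h^2=E(X_t\eta_t)=E(d_t\eta_t)\le\|d_t\|_2.$$
Since $\|b\|_\infty\to\gamma$, it suffices to show that $\limsup\|d_t\|_2\le\bar\rho$.

Fix $\epsilon>0$. For a large constant $Q$, let $\hat u_t$ be $u_t1\{|u_t|\le Q\}$ minus its mean, and let $\hat e_t=\min\{\sigma_t,Q\}\hat u_t$. Both $\hat e_t$ and $e_t-\hat e_t$ are martingale differences with respect to the history of $(u_t,z_t)$. Define $\hat X_t$ and $\hat d_t$ from $\hat e_t$ as above.

The distribution of $(\sigma_t,u_t)$ does not depend on $N$, and $\sum a_h^2\le1$. We can therefore fix $Q$ so that, for all $N$,
$$\|d_t-\hat d_t\|_2\le\|X_t-\hat X_t\|_2\le\|e_t-\hat e_t\|_2\le\epsilon/2.$$
As $\hat e_t$ is bounded, the Azuma–Hoeffding inequality bounds $\|\hat X_t\|_4$ uniformly in $N$, and $\|\hat d_t\|_4\le2\|\hat X_t\|_4$. By the Hölder and Chebyshev inequalities,
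$$\|d_t1\{|d_t|>M\}\|_2\le\|\hat d_t\|_4\,M^{-1/2}+\epsilon/2\le\epsilon$$
for some $M$ that does not depend on $N$.

Let $\tilde d_t=d_t1\{|d_t|\le M\}-E_{t-1}(d_t1\{|d_t|\le M\})$. This martingale difference sequence is bounded by $2M$, and it satisfies $\|\tilde d_t\|_2\le\|d_t\|_2$ and $\|d_t-\tilde d_t\|_2\le\epsilon$. Stationarity and Lemma 3 give
$$\|d_t\|_2^2=E(X_td_t)\le E(X_t\tilde d_t)+\epsilon=E\big(e_t\,a(L)\tilde d_t\big)+\epsilon\le\bar\rho\|d_t\|_2+\epsilon+o(1).$$
Hence $\limsup\|d_t\|_2\le\bar\rho+\sqrt\epsilon$. Let $\epsilon\to0$. ∎

### A.5 Proof of Proposition 3

(i) We reveal each residual at a random earlier date. Draw i.i.d. lead times $\Lambda_t$, independent of the data, with $P(\Lambda_t=h)=|b_h|/\|b\|_1$. At date $t$, reveal $z_t$ and the vectors $1\{\Lambda_{t+h}=h\}(1,e_{t+h}')$ for all $h\ge0$. Let $\mathcal G_t$ be the resulting filtration, to which $e_t$ is adapted. Define
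$$\eta_t=\sum_{h:\,b_h\ne0}1\{\Lambda_{t+h}=h\}\,\frac{b_h'e_{t+h}}{|b_h|}.$$
The summands are independent with mean zero, so $E\eta_t^2=1$ and $E(e_{t+h}\eta_t)=b_h/\|b\|_1$.

Given $\mathcal G_{t-1}$ and all lead times, the residuals not yet revealed keep their original distribution. Hence $E_{t-1}\eta_t=0$ and $E_te_{t+h}=1\{\Lambda_{t+h}\ge h\}e_{t+h}$. The latter tends to zero in $L^2$, and it vanishes for $h>q$ if $b$ has degree at most $q$. Also, $z_t$ has mean zero given all residuals, all lead times, and its own lags. So $E_{t-1}z_t=0$ and $E(z_t\eta_t)=0$.

Lemma 1(ii) now applies with $\delta=\|b\|_1^{-2}$. For degree at most $q$, we have $\|b\|_1^2\le(q+1)\sum|b_h|^2\le(q+1)\|b\|_\infty^2$.

(ii) Put $m=q+1$. There are signs $b_0,\dots,b_q\in\{\pm1\}$ with $\|b\|_\infty^2\le2m$, given by the Rudin–Shapiro polynomials (Rudin, 1959). Let $e_t$ be i.i.d., equal to $\pm\sqrt m$ with probability $1/(2m)$ each and zero otherwise. Let $z_t$ be an independent i.i.d. standard normal sequence, and set $y_t=b(L)z_t+e_t$.

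In any model, $G_t=b(L)\eta_t$ satisfies $E(e_tG_t)=m\sqrt\delta$. Summing over $t=1,\dots,m$ and using Cauchy–Schwarz,
$$m^4\delta\le E\Big(\sum_{t=1}^m|e_t|\Big)^2\;E\max_{1\le t\le m}G_t^2\le2m\,E\max_{1\le t\le m}G_t^2.$$
The vector $(G_1,\dots,G_m)$ is a sum of fewer than $2m$ martingale differences, the one at date $s$ having entries bounded by $|\eta_s|$. For $r\ge2$, the squared $\ell_r$ norm $f$ satisfies
$$f(x+h)\le f(x)+\nabla f(x)'h+(r-1)f(h)$$
(Dümbgen et al., 2010). Apply this to each increment with $r=2\log m$. The gradient terms have mean zero, so
$$E\max_{1\le t\le m}G_t^2\le(r-1)\,m^{2/r}\,2m\le11\,m\log m.$$
Thus $\delta\le22\log(m)/m^2$, and $w\le44\log(m)/m$. ∎

## References

Carlier, G., V. Chernozhukov, and A. Galichon (2016). Vector quantile regression: An optimal transport approach. *Annals of Statistics* 44, 1165–1192.

Chahrour, R., and K. Jurado (2018). News or noise? The missing link. *American Economic Review* 108, 1702–1736.

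Chen, B., J. Choi, and J. C. Escanciano (2017). Testing for fundamental vector moving average representations. *Quantitative Economics* 8, 149–180.

del Barrio, E., J. A. Cuesta-Albertos, C. Matrán, and J. M. Rodríguez-Rodríguez (1999). Tests of goodness of fit based on the $L_2$-Wasserstein distance. *Annals of Statistics* 27, 1230–1239.

Dümbgen, L., S. A. van de Geer, M. C. Veraar, and J. A. Wellner (2010). Nemirovski's inequalities revisited. *American Mathematical Monthly* 117, 138–160.

Gouriéroux, C., A. Monfort, and J.-P. Renne (2020). Identification and estimation in non-fundamental structural VARMA models. *Review of Economic Studies* 87, 1915–1953.

Hamidi Sahneh, M. (2016). Testing for non-fundamentalness. MPRA Paper 71924.

Hannan, E. J. (1970). *Multiple Time Series*. Wiley.

Landau, L. J. (2000). Bessel functions: Monotonicity and bounds. *Journal of the London Mathematical Society* 61, 197–215.

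McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Annals of Probability* 2, 620–628.

Montiel Olea, J. L., M. Plagborg-Møller, and E. Qian (2022). SVAR identification from higher moments: Has the simultaneous causality problem been solved? *AEA Papers and Proceedings* 112, 481–485.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software* 9, 141–160.

Plagborg-Møller, M., and C. K. Wolf (2022). Instrumental variable identification of dynamic variance decompositions. *Journal of Political Economy* 130, 2164–2202. arXiv:2011.01380.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 375–389.

Rosenblatt, M. (2000). *Gaussian and Non-Gaussian Linear Time Series and Random Fields*. Springer.

Rudin, W. (1959). Some theorems on Fourier coefficients. *Proceedings of the American Mathematical Society* 10, 855–859.

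Shapiro, S. S., and M. B. Wilk (1965). An analysis of variance test for normality (complete samples). *Biometrika* 52, 591–611.

Velasco, C. (2023). Identification and estimation of structural VARMA models using higher order dynamics. *Journal of Business & Economic Statistics* 41. arXiv:2009.04428.

Wu, W. B. (2005). Nonlinear system theory: Another look at dependence. *Proceedings of the National Academy of Sciences* 102, 14150–14154.
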